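# Worst Case Optimal Bracketing of Multivariate Lipschitz Functions, and Maximal Surfaces

Claude

*Autonomous unpublished manuscript*

## Statement of scope and purpose

An expensive function of several variables has been evaluated at some points, and $n$ more evaluations can be afforded. For a known Euclidean Lipschitz constant on a convex domain, we determine, as $n$ grows, where these evaluations should go and how small a bracket they can guarantee. We also bound, for every $n$, what is lost by looking only one step ahead.

## Abstract

Let $f$ be 1-Lipschitz in the Euclidean norm on a convex body $\Omega\subset\mathbb R^d$, with known values on a nonempty finite set or compact null set. We prove that the smallest volume between upper and lower bounds that $n$ further exact evaluations can guarantee is

$$\Big(2q_d\,A_*^{1+1/d}+o(1)\Big)\,n^{-1/d},\qquad A_*=\max\int_\Omega\sqrt{1-|\nabla f|^2}\,dx .$$

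The maximum is over all 1-Lipschitz interpolants of the data, and $q_d$ is Zador's quantization constant. The asymptotically worst function is the maximal surface through the data in Minkowski space. A single batch of points, distributed according to the area of that surface, attains the limit.

We also prove bounds for every finite $n$, uniformly in the data. For $d\ge2$, more than $Kn$ steps of the rule that maximizes the minimal removal region guarantee a volume no larger than the best $n$-step strategy can guarantee. Here $K$ depends only on $\Omega$, and $K\le 8d+51$ for cubes and balls.

**Key words:** Lipschitz functions, sequentially optimal algorithms, adaption, quantization, maximal surfaces.

## 1 Introduction

Exact values of a Lipschitz function confine its graph to a bracket between two envelopes. Half the volume of the bracket is the smallest error that can be guaranteed, both for estimating the function in $L^1$ and for estimating its integral. When evaluations are costly, they should be chosen to make this volume small.

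In [17], Zabinsky, Smith and Kristinsdottir solve this problem for one variable and one evaluation. The bracket is a chain of parallelograms, and the worst case reduction of area is largest at the midpoint of the largest one. Their stated aim, however, is to obtain tight bounds with the fewest evaluations overall. This paper studies that worst case problem for many evaluations, in any dimension, starting from whatever data have been collected.

Two special cases are classical. In [15], Sukharev constructs a sequentially optimal integration algorithm for one variable, which solves an integer program at each step. In several variables with no data, the class of functions is convex and symmetric. The zero function is then the worst case, and sequential choice gives no gain [2, 16]. The problem becomes one of minimizing the mean distance to the nearest sample point, whose asymptotics are treated in [1, 7, 8, 18].

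Once nonconstant values have been observed, the remaining class is in general not symmetric. On nonsymmetric convex classes, sequential algorithms can even converge at a better rate than passive ones [10, 11]. For a multivariate Lipschitz function with given data, [14] gives lower bounds on the number of further evaluations needed in the uniform norm. We know of no earlier determination of the optimal bracket volume, the worst function or the optimal points in this situation.

Greedy rules have been studied from other directions. The standard argument for covering problems [9, 13] loses a logarithmic factor. In [12], greedy quantizers of a fixed measure are shown to have the optimal rate under suitable assumptions. In [3], univariate bisection is compared with the best set of points for each individual function, and a logarithmic loss is shown to be unavoidable. Our comparison, like that of [17], is between worst cases.

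Our starting point is that the formula in [17] for the area of a parallelogram is half the squared Minkowski length of its diagonal. Throughout, the domain is a convex body, the Euclidean Lipschitz constant is known, and evaluations are exact. We prove three results.

- **Theorem 1** gives the optimal volume, with its exact asymptotic constant, for fixed data on a compact null set. It is determined by the maximal surface problem of Minkowski geometry and Born–Infeld electrostatics [4, 5]. The theorem also identifies the distribution of the optimal points and shows that sequential choice gains nothing asymptotically.
- **Theorem 2** shows that one-step optimal sampling is optimal over many steps, up to a factor in the number of evaluations that depends only on the domain. It holds for every budget, with no loss of accuracy. For $d=1$ it assumes, as in [17], finite data that include the endpoints.
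- **Theorem 3** shows that, for every budget, a single batch comes within a factor $1+\eta$ of the optimal volume. The batch is larger by a factor depending only on $\eta$ and the domain.

Only function evaluations are counted, not the work of choosing them.

## 2 Methodology

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Write $D$ for its diameter, $|\Omega|$ for its volume, and $\omega_d$ for the volume of the unit ball. Dividing by the Lipschitz constant, we take it to be 1.

The data are 1-Lipschitz values on a nonempty compact set $Z\subset\Omega$ of measure zero, for example a finite set or the boundary. Let $\mathcal F$ be the set of 1-Lipschitz functions on $\Omega$ that agree with the data. It is convex, and compact in the uniform norm.

A *bracket* is a pair $B=(l,u)$ of members of $\mathcal F$ with $l\le u$. Its volume is $|B|=\int_\Omega(u-l)$. Convex combinations of brackets are brackets. Evaluating $f\in\mathcal F$ on a finite set $S\subset\Omega$ gives the bracket $B(S,f)$ with

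$$u(x)=\min_{s\in Z\cup S}\big(f(s)+|x-s|\big),\qquad l(x)=\max_{s\in Z\cup S}\big(f(s)-|x-s|\big). \tag{1}$$

Write $V(S,f)$ for its volume. We compare three quantities:

$$P_n=\inf_{\#S\le n}\ \sup_{f\in\mathcal F}V(S,f),\qquad W_n=\inf\ \sup_{f\in\mathcal F}V(S_f,f),\qquad C_n=\sup_{f\in\mathcal F}\ \inf_{\#S\le n}V(S,f).$$

The middle infimum is over sequential strategies with $n$ evaluations, and $S_f$ is the set that the strategy visits on $f$. Thus $P_n$ is the best guarantee of a single batch and $W_n$ is the best sequential guarantee. In $C_n$ the points may be chosen with full knowledge of $f$. Clearly

$$C_n\le W_n\le P_n .$$

Let $\Pi$ be the nearest point projection onto $\Omega$. Then $f\circ\Pi$ is 1-Lipschitz on $\mathbb R^d$, and $|x-\Pi s|\le|x-s|$ for $x\in\Omega$. Evaluating $f$ at $\Pi s$ therefore gives bounds on $\Omega$ at least as tight as evaluating $f\circ\Pi$ at $s$. So our constructions may use points outside $\Omega$.

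The batch procedure has a parameter $N\ge2$. Put $\theta=1-1/N$.

**Step 1** Take the cubes $Q$ of a grid of mesh $1/N$ that meet $\Omega$. Let $p_Q(f)$ be the mean of $\nabla(f\circ\Pi)$ over $Q$. Find $f_N\in\mathcal F$ maximizing

$$\sum_Q|Q|\sqrt{1-\theta^2|p_Q(f)|^2}. \tag{2}$$

Set $p_Q=\theta\,p_Q(f_N)$ and $a_Q=\sqrt{1-|p_Q|^2}$.

**Step 2** Give each cube a share of the budget proportional to $a_Q$. Fill it with a periodic pattern that minimizes the mean distance to the nearest point, stretched by the factor $1/a_Q$ in the direction of $p_Q$.

**Step 3** Evaluate the function at the projections of these points and form the bounds (1).

The maximum in Step 1 exists because $p_Q(f)$ is continuous in $f$, by the divergence theorem.

For the sequential procedure, let $B=(l,u)$ and put

$$R^+(x,y)=\int_\Omega\big(u(z)-y-|z-x|\big)_+dz,\qquad R^-(x,y)=\int_\Omega\big(y-|z-x|-l(z)\big)_+dz .$$

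Observing $f(x)=y$ removes the volume $R^++R^-$ from the bracket. The largest removal that can be guaranteed is

$$\Gamma(B)=\max_{x\in\Omega}\ \min_{l(x)\le y\le u(x)}\big(R^+(x,y)+R^-(x,y)\big).$$

The *one-step rule* evaluates at a maximizing $x$, updates the bracket and repeats. This is the criterion of [17].

## 3 Maximal surface sampling

We first bound from below the cost of bracketing an affine function (Lemma 1), and pass to general functions by differentiation (Lemma 2). Localization of this kind is standard in quantization [7, 8]. The main difficulty is to find one set of points that works for all of $\mathcal F$, including functions that oscillate at the spacing of the points. Lemma 3 constructs patterns whose bracket volume is bounded by an *affine* function of the mean gradient. In Theorem 1, the optimality condition for (2) disposes of the linear terms.

We use Zador's theorem ([18]; see [7, Theorem 6.2]). There is a constant $q_d\in(0,\infty)$ such that, for every convex body $U\subset\mathbb R^d$,

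$$\lim_{k\to\infty}k^{1/d}\min_{Y\subset\mathbb R^d,\ \#Y\le k}\int_U\operatorname{dist}(z,Y)\,dz=q_d|U|^{1+1/d}. \tag{3}$$

Here $q_1=1/4$, and $q_2=0.3771\ldots$ comes from the hexagonal pattern [7].

The Minkowski area of the graph of $f$ is

$$A(f)=\int_\Omega\sqrt{1-|\nabla f|^2}\,dx .$$

On vector fields with $|v|\le1$, the functional $\int_\Omega\sqrt{1-|v|^2}$ is concave and continuous in $L^2$, hence weakly upper semicontinuous. Therefore $A$ attains its maximum $A_*$ on $\mathcal F$. By strict concavity any two maximizers have the same gradient, and they agree on $Z$. So the maximizer $f_*$ is unique. In particular, $A_*>0$ unless the data already determine the function. We call the graph of $f_*$ the *maximal surface* through the data. No regularity of $f_*$ will be needed.

For $|p|<1$ and $\lambda>0$, define

$$\rho_p(v)=|v|-p\cdot v,\qquad c(p)=2q_d(1-|p|^2)^{\frac{d+1}{2d}},\qquad E(\lambda)=\min_{r>0}\big(2q_dr^{-1/d}+\lambda r\big).$$

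The function $E$ is smooth, and $E'(\lambda)$ is the minimizing $r$. Every $r>0$ is the minimizer for some $\lambda$.

**Lemma 1** *Fix $|p|<1$ and $\lambda>0$, and put $a=\sqrt{1-|p|^2}$. For a finite set $X\subset\mathbb R^d$, let*

$$J_p(X,M)=\int_{|z|\le M-\sqrt M}\min\Big\{(1-|p|)\sqrt M,\ \min_{s\in X}\rho_p(z-s)\Big\}dz+\frac\lambda2\,\#X .$$

*Then $\inf_XJ_p(X,M)\ge\big(\tfrac12aE(\lambda)-o(1)\big)\,\omega_dM^d$ as $M\to\infty$.*

**Proof.** Completing the square gives $\{\rho_p\le t\}=t\mathcal E+tp/a^2$. Here $\mathcal E$ is the centered ellipsoid with semiaxis $a^{-2}$ along $p$ and all other semiaxes $a^{-1}$. Let $|\cdot|_{\mathcal E}$ be the norm with unit ball $\mathcal E$.

Put $T=(1-|p|)\sqrt M$, and let $U$ be the centered ball of radius $M-\sqrt M-T/a^2$. For $0<t<T$, the set where the integrand exceeds $t$ contains the translate by $tp/a^2$ of

$$\{z\in U:\ \min_{s\in X}|z-s|_{\mathcal E}>t\}.$$

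Integrating over $t$ shows that the integral in $J_p$ is at least $\int_U\min\{T,\min_{s\in X}|z-s|_{\mathcal E}\}\,dz$.

Let $Y$ be the union of $X$ and a $T$-net of $U$ in this norm with $O(M^{d/2})$ points. The last integral is at least $\int_U\min_{s\in Y}|z-s|_{\mathcal E}\,dz$, and $\#Y\to\infty$ uniformly in $X$. A linear map of determinant $a^{d+1}$ takes $\mathcal E$ to the unit ball, and takes $U$ to a dilate of a fixed ellipsoid. By (3), the integral is at least

$$(1-o(1))\,a|U|\,q_dr^{-1/d},\qquad r=\frac{\#Y}{a|U|}.$$

Since $\#X\ge a|U|r-o(M^d)$ and $|U|\sim\omega_dM^d$, the lemma follows. ■

**Lemma 2** *Let $f\in\mathcal F$, let $S_n\subset\Omega$ have at most $n$ points, and let $\lambda:\Omega\to(0,\infty)$ be continuous. Then*

$$\liminf_{n\to\infty}\Big(n^{1/d}V(S_n,f)+\frac1n\sum_{s\in S_n}\lambda(s)\Big)\ge\int_\Omega\sqrt{1-|\nabla f|^2}\;E(\lambda(x))\,dx. \tag{4}$$

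*In particular,*

$$\liminf_{n\to\infty}n^{1/d}V(S_n,f)\ge2q_dA(f)^{1+1/d}. \tag{5}$$

**Proof.** Put $h=n^{-1/d}$ and $(l_n,u_n)=B(S_n,f)$. The expression on the left of (4) is the total mass of the measure

$$\mu_n=h^{-1}(u_n-l_n)\,dx+h^d\sum_{s\in S_n}\lambda(s)\delta_s$$

on $\Omega$. Let $U_x$ be the closed ball of radius $Mh$ about $x$. By Fubini's theorem,

$$\mu_n(\Omega)\ge\int_\Omega\frac{\mu_n(U_x)}{\omega_dM^dh^d}\,dx. \tag{6}$$

Fix $M$ and an interior point $x\notin Z$ at which $f$ is differentiable, with $p=\nabla f(x)$ and $|p|<1$. For large $n$ we have $U_x\subset\Omega\setminus Z$. Let $X=((S_n\cap U_x)-x)/h$, and let $x'=x+hz$ with $|z|\le M-\sqrt M$. The gap $u_n(x')-f(x')$ is the minimum over $s\in Z\cup S_n$ of

$$f(s)+|x'-s|-f(x').$$

For any point $s=x+h\sigma$ of $U_x$, this expression is $h(\rho_p(z-\sigma)+o(1))$, uniformly in $z$ and $\sigma$. If $s\notin U_x$, replace $s$ by the point where the segment from $x'$ to $s$ leaves $U_x$. By the Lipschitz condition this does not increase the expression, which is therefore at least $h((1-|p|)\sqrt M-o(1))$.

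The same argument applies to $f-l_n$, with $-p$ in place of $p$. Hence

$$h^{-d}\mu_n(U_x)\ge J_p(X,M)+J_{-p}(X,M)-o(1),$$

where $J_{\pm p}$ are formed with any fixed positive constant smaller than $\lambda(x)$.

Now let $n\to\infty$ and then $M\to\infty$. By Lemma 1, the iterated lower limit of the integrand in (6) is at least $\sqrt{1-|p|^2}\,E(\lambda(x))$. This is trivially true where $|\nabla f|=1$, so it holds almost everywhere by Rademacher's theorem. Two applications of Fatou's lemma give (4).

For (5) we may assume $A(f)>0$. Apply (4) with the constant $\lambda$ for which $E'(\lambda)=1/A(f)$. Its right side is then $2q_dA(f)^{1+1/d}+\lambda$. ■

**Lemma 3** *Let $|p|<1$, let $\eta>0$, and let $Q$ be a cube. For all small $h>0$ there is a set $S_h\subset\mathbb R^d$ of $(1+o(1))|Q|h^{-d}$ points with the following property. If $g$ is any 1-Lipschitz function on $\mathbb R^d$ and $\xi$ is the mean of $\nabla g$ over $Q$, then the envelopes generated by the values of $g$ on $S_h$ satisfy*

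$$\int_Q(u-l)\le h|Q|\big(c(p)+\nabla c(p)\cdot(\xi-p)+\eta\big).$$

**Proof.** Choose coordinates with $p=\beta e_1$, where $0\le\beta<1$, and put $a=\sqrt{1-\beta^2}$.

*The pattern.* Consider sets that are periodic under a cubic lattice, with $k$ points in a period cube of volume $ak$. By compactness, one such set $Y$ minimizes the mean of $\delta(z)=\operatorname{dist}(z,Y)$. A bar will denote the mean over a period. By (3),

$$\overline\delta\le(q_d+o(1))\,a^{1/d}\qquad(k\to\infty).$$

Let $\pi(z)$ be the point of $Y$ nearest to $z$, and let $\nu=\nabla\delta=(z-\pi(z))/\delta(z)$. These are defined almost everywhere. Each $y\in Y$ minimizes the integral of the distance over its own Voronoi cell, since otherwise moving $y$ and its translates would reduce $\overline\delta$. Hence

$$\int_{\{\pi=y\}}\nu\,dz=0. \tag{7}$$

Let $Tz=(z_1/a,z_2,\dots,z_d)$. The pattern is $X=TY$, which has one point per unit volume.

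*Two assignments.* Define

$$\Phi_\pm(z)=Tz\pm\frac\beta a\,\delta(z)e_1 .$$

These are the horizontal positions of the points $(z,\pm\delta(z))$ after a Lorentz boost. Each $\Phi_\pm$ maps every line parallel to $e_1$ increasingly onto itself, with derivative $(1\pm\beta\nu_1)/a$. So it is a bijection of $\mathbb R^d$ with this Jacobian. Put

$$s_\pm(x)=T\pi(\Phi_\pm^{-1}x)\in X,\qquad v_\pm(x)=x-s_\pm(x).$$

We will use $s_+(x)$ for the upper bound at $x$, and $s_-(x)$ for the lower bound. By (7),

$$|\{s_+=s\}|=|\{s_-=s\}|\qquad\text{for every }s\in X. \tag{8}$$

The fields $v_\pm$ are bounded and periodic. At $x=\Phi_\pm(z)$, direct calculation using $|\nu|=1$ gives

$$v_\pm=\delta\Big(\frac{\nu_1\pm\beta}a,\nu_2,\dots,\nu_d\Big),\qquad|v_\pm|=\frac{\delta(1\pm\beta\nu_1)}a,\qquad\rho_{\pm p}(v_\pm)=a\delta .$$

Consider the affine function

$$H_k(\xi)=\overline{|v_+|}+\overline{|v_-|}-\xi\cdot\overline{(v_+-v_-)} .$$

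The two Jacobians add up to $2/a$, and $T$ multiplies the volume of a period by $1/a$. Changing variables therefore gives

$$H_k(p)=2a\overline\delta\le c(p)+o(1)\qquad(k\to\infty). \tag{9}$$

*The bound for arbitrary $g$.* Fix $k$. Let $S_h$ consist of the points of $hX$ within distance $h\sup|v_\pm|$ of $Q$, and write $s^h_\pm(x)=hs_\pm(x/h)$. Then

$$\int_Q(u-l)\le h\int_Q(|v_+|+|v_-|)(x/h)\,dx+I(g),\qquad I(g)=\int_Q\big(g(s_+^h(x))-g(s_-^h(x))\big)dx .$$

We can write $I(g)=\sum_sw_sg(s)$ with $|w_s|=O(h^d)$. By (8), $w_s=0$ unless $s$ is within $O(h)$ of $\partial Q$. Thus $\sum_s|w_s|=O(h)$.

Let $\tilde g$ be a mollification of $g$ at scale $\sqrt h$. Then $|g-\tilde g|\le\sqrt h$, $|\nabla\tilde g|\le1$ and $|\nabla^2\tilde g|=O(h^{-1/2})$. Uniformly in $g$,

$$\begin{aligned}I(g)&=I(\tilde g)+O(h^{3/2})\\&=-h\int_Q\nabla\tilde g(x)\cdot(v_+-v_-)(x/h)\,dx+O(h^{3/2})\\&=-h\,\overline{(v_+-v_-)}\cdot\int_Q\nabla\tilde g\,dx+O(h^{3/2}).\end{aligned}$$

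The second line is Taylor's formula. The third holds because $\nabla\tilde g$ varies by $O(\sqrt h)$ on a scaled period cell, and the cells meeting $\partial Q$ have total volume $O(h)$. The divergence theorem gives $\int_Q\nabla\tilde g=|Q|\xi+O(\sqrt h)$. Consequently

$$\int_Q(u-l)\le h|Q|H_k(\xi)+O(h^{3/2}). \tag{10}$$

*Identifying $H_k$.* Apply (10) to $g(x)=\xi\cdot x$ on a unit cube. Compare it with (5), taking $\Omega$ to be that cube and $Z$ a single point. This gives $H_k(\xi)\ge c(\xi)$ for all $|\xi|<1$.

Together with (9), this shows that $H_k(p)\to c(p)$, and that

$$\liminf_k\nabla H_k\cdot w\ge c(p+w)-c(p)$$

for every small vector $w$. Replacing $w$ by $\pm tw$, dividing by $t$ and letting $t\downarrow0$ gives $\nabla H_k\to\nabla c(p)$. The lemma follows from (10) with $k$ large. ■

**Theorem 1** *For every $d\ge1$, and for fixed $\Omega$ and data as in Section 2,*

$$\lim_{n\to\infty}n^{1/d}C_n=\lim_{n\to\infty}n^{1/d}W_n=\lim_{n\to\infty}n^{1/d}P_n=2q_dA_*^{1+1/d}.$$

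*The lower bound holds for the single function $f_*$.*

*Suppose also that $A_*>0$, $\#S_n\le n$, and $n^{1/d}V(S_n,f_*)$ tends to this limit, as it does for any asymptotically optimal sequence of batches. Then*

$$\frac1n\sum_{s\in S_n}\delta_s\ \longrightarrow\ \frac{\sqrt{1-|\nabla f_*|^2}}{A_*}\,dx\qquad\text{weakly.}$$

**Proof.** The lower bound is (5) for $f_*$. It remains to bound $P_n$ and to prove the last assertion.

Use the notation of Step 1, and let $G_N=\sum_Q|Q|a_Q$ be the maximum of (2). For $f\in\mathcal F$, differentiating (2) along the segment from $f_N$ to $f$ gives

$$\sum_Q\frac{|Q|}{a_Q}\,p_Q\cdot\big(p_Q(f)-p_Q(f_N)\big)\ge0 .$$

Since $p_Q\cdot(p_Q(f_N)-p_Q)=\theta(1-\theta)|p_Q(f_N)|^2\ge0$, it follows that

$$\sum_Q\frac{|Q|}{a_Q}\,p_Q\cdot\big(p_Q(f)-p_Q\big)\ge0\qquad\text{for all }f\in\mathcal F. \tag{11}$$

On each cube apply Lemma 3 with $p=p_Q$ and $h=(G_N/(a_Qm))^{1/d}$, where $m$ is large. Let $S$ be the projection onto $\Omega$ of the union of these sets. It has at most $(1+o(1))m$ points and does not depend on $f$. We have

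$$c(p_Q)=2q_da_Q^{1+1/d},\qquad\nabla c(p_Q)=-2q_d\big(1+\tfrac1d\big)a_Q^{1/d-1}p_Q .$$

Summing over the cubes gives, for every $f\in\mathcal F$,

$$m^{1/d}V(S,f)\le2q_dG_N^{1/d}\Big(G_N-\big(1+\tfrac1d\big)\sum_Q\frac{|Q|}{a_Q}p_Q\cdot(p_Q(f)-p_Q)\Big)+\eta\sum_Q|Q|\Big(\frac{G_N}{a_Q}\Big)^{1/d}.$$

Use (11), let $m\to\infty$, and then let $\eta\to0$. We obtain

$$\limsup_nn^{1/d}P_n\le2q_dG_N^{1+1/d}\qquad\text{for every }N.$$

Pass to a subsequence along which $f_N$ converges uniformly to some $f\in\mathcal F$. The step functions equal to $p_Q$ on $Q$ then converge weakly in $L^2(\Omega)$ to $\nabla f$, as one sees by testing against smooth fields supported in the interior. The volume of the cubes outside $\Omega$ tends to zero. Weak upper semicontinuity gives $\limsup G_N\le A(f)\le A_*$ along the subsequence. This proves the three limits.

For the last assertion, choose $\lambda_0$ with $E'(\lambda_0)=1/A_*$, so that $A_*E(\lambda_0)=2q_dA_*^{1+1/d}+\lambda_0$. Let $\psi$ be continuous on $\Omega$. Apply (4) to $f_*$ with $\lambda=\lambda_0+\varepsilon\psi$, for small $\varepsilon>0$. Expanding $E$ and cancelling the constant terms gives

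$$\varepsilon\liminf_n\frac1n\sum_{s\in S_n}\psi(s)\ge\frac\varepsilon{A_*}\int_\Omega\psi\sqrt{1-|\nabla f_*|^2}\,dx-O(\varepsilon^2).$$

Divide by $\varepsilon$, let $\varepsilon\to0$, and repeat with $-\psi$. ■

In one variable, $f_*$ is linear between neighboring data points. This agrees with the finding of [17] that the worst value at a midpoint is the average of the two end values.

For a planar example, let $\Omega$ be the unit disk, with data $0$ on the circle and $b\in(0,1)$ at the center. Choose $\mu>0$ with $\mu\operatorname{arsinh}(1/\mu)=b$. Then

$$f_*(x)=b-\mu\operatorname{arsinh}(|x|/\mu),\qquad A_*=\pi\big(\sqrt{1+\mu^2}-\mu b\big).$$

Indeed, concavity gives $A(f)\le A(f_*)+\mu\int_\Omega|x|^{-2}x\cdot\nabla(f-f_*)\,dx$ for $f\in\mathcal F$, and the last integral vanishes in polar coordinates. The optimal density of points is proportional to $|x|/\sqrt{|x|^2+\mu^2}$.

## 4 Sampling with a finite budget

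Theorem 1 fixes the data and lets $n$ grow. We now allow any $n$, even one that is small compared with the amount of data. Lemma 4 turns any bracket into a lower bound for $C_n$. Lemma 5 shows that the guaranteed removal is governed by the largest double cone in the bracket. Theorems 2 and 3 then follow by taking convex combinations of brackets.

On $\mathbb R^d\times\mathbb R$ put $\langle(x,y),(x',y')\rangle=yy'-x\cdot x'$. For $\mathbf v=(x,y)$, write $\mathbf v\succeq0$ if $y\ge|x|$, and then put $\|\mathbf v\|=\langle\mathbf v,\mathbf v\rangle^{1/2}$. For $\mathbf v,\mathbf w\succeq0$ we have the standard reversed inequalities

$$\langle\mathbf v,\mathbf w\rangle\ge\|\mathbf v\|\,\|\mathbf w\|,\qquad\|\mathbf v+\mathbf w\|\ge\|\mathbf v\|+\|\mathbf w\| .$$

For $\mathbf a\preceq\mathbf b$ in $\Omega\times\mathbb R$, the *double cone* $[\mathbf a,\mathbf b]$ is the set of $\mathbf c\in\Omega\times\mathbb R$ with $\mathbf a\preceq\mathbf c\preceq\mathbf b$.

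Identify a bracket with the closed region between its two graphs. If it contains $\mathbf a\preceq\mathbf b$, then it contains $[\mathbf a,\mathbf b]$. Its *height* $\tau(B)$ is the maximum of $\|\mathbf b-\mathbf a\|$ over such pairs. Thus

$$\tau(B)\le t\iff u(x')-l(x)\le\sqrt{t^2+|x-x'|^2}\quad\text{for all }x,x'\in\Omega. \tag{12}$$

Since $Z$ is nonempty, $\tau(B)\le2D$. In the setting of [17], a parallelogram of height $\tau$ has area $\tau^2/2$. The *midpoint rule* evaluates the function at the $x$-coordinate of $(\mathbf a+\mathbf b)/2$, for a pair attaining the height.

We use the constants

$$\alpha=\frac{|\Omega|}{4(d+1)(8D)^d},\qquad\kappa=\frac{8e\,\omega_d(8D)^d}{|\Omega|}.$$

**Lemma 4** *For every bracket $B$ and every $n$, we have $C_n\ge|B|-2n\,\Gamma(B)$.*

**Proof.** Define $f(x)=\min\{y\ge l(x):R^+(x,y)\le\Gamma(B)\}$. Since

$$R^+(x',f(x)+|x-x'|)\le R^+(x,f(x))\qquad\text{and}\qquad f(x)+|x-x'|\ge l(x'),$$

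the function $f$ is 1-Lipschitz.

For each $x$, some $y\in[l(x),u(x)]$ has $R^+(x,y)+R^-(x,y)\le\Gamma(B)$. Then $f(x)\le y$. Hence $l\le f\le u$, so $f\in\mathcal F$. Also $R^-(x,f(x))\le\Gamma(B)$, because $R^-$ is nondecreasing in $y$.

Thus any $n$ evaluations of $f$ remove a volume of at most $2n\Gamma(B)$ from $B$. What remains is contained in $B(S,f)$. ■

**Lemma 5** *If $\mathbf a\preceq\mathbf b$ lie in $\Omega\times\mathbb R$ and $\sigma=\|\mathbf b-\mathbf a\|\le2D$, then $[\mathbf a,\mathbf b]$ has volume at least $\alpha(2\sigma)^{d+1}$. Every bracket of height $\tau$ satisfies*

$$\alpha\tau^{d+1}\le\Gamma(B)\le\kappa\alpha\,(\tau/\sqrt2)^{d+1}, \tag{13}$$

*and the midpoint rule removes at least $\alpha\tau^{d+1}$.*

**Proof.** We may assume $\sigma>0$. Write $\mathbf a=(x,y)$, $\mathbf b=(x',y+T)$ and $b=|x-x'|$, so that $\sigma^2=T^2-b^2$. Let $I$ be the segment from $x$ to $x'$, and let $x_0$ be its midpoint. The thickness of the double cone over $z\in\Omega$ is the positive part of the concave function

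$$\psi(z)=T-|z-x|-|z-x'| .$$

The ellipsoid $\{\psi\ge0\}$ contains $I$ and the ball of radius $\sigma/2$ about $x_0$. So the convex set $U=\Omega\cap\{\psi\ge0\}$ contains $I$ and $\Omega'=x_0+\frac\sigma{2D}(\Omega-x_0)$. It therefore contains $\frac12(I+\Omega')$.

Chords of $\Omega'$ parallel to $I$ have length at most $\sigma/2$, and adding $I$ lengthens each of them by $b$. Hence

$$|U|\ge2^{-d}\Big(1+\frac{2b}\sigma\Big)|\Omega'|\ge\frac T\sigma\Big(\frac\sigma{4D}\Big)^d|\Omega| .$$

Also $\psi(x_0)=T-b\ge\sigma^2/(2T)$. By concavity,

$$\int_U\psi\ge\frac{|U|\,\psi(x_0)}{d+1}\ge\alpha(2\sigma)^{d+1}.$$

Next let $\mathbf a,\mathbf b$ attain the height of $B$, and let $\mathbf c$ be their midpoint. If the value observed by the midpoint rule lies at or below $\mathbf c$, then $R^+$ is at least the volume of $[\mathbf c,\mathbf b]$. Otherwise $R^-$ is at least the volume of $[\mathbf a,\mathbf c]$. Both double cones have $\sigma=\tau/2$. This proves the claim about the midpoint rule, and the lower bound in (13).

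For the upper bound, fix $x$. Since $R^+(x,u(x))=R^-(x,l(x))=0$, some $y\in[l(x),u(x)]$ has $R^+(x,y)=R^-(x,y)$. Call this value $r$, and suppose $r>0$. With $\mathbf c=(x,y)$, the sets

$$\{\mathbf v\succeq0:\ \mathbf c+\mathbf v\in B\}\qquad\text{and}\qquad\{\mathbf w\succeq0:\ \mathbf c-\mathbf w\in B\}$$

both have volume $r$. Their members satisfy $2\langle\mathbf v,\mathbf w\rangle\le\|\mathbf v+\mathbf w\|^2\le\tau^2$. By bilinearity, their centroids satisfy $2\langle\bar{\mathbf v},\bar{\mathbf w}\rangle\le\tau^2$. So one centroid, say $\bar{\mathbf v}$, has $\|\bar{\mathbf v}\|\le\tau/\sqrt2$.

Apply a Lorentz transformation that makes $\bar{\mathbf v}$ vertical. It preserves volume and the cone $\{\mathbf v\succeq0\}$, and the mean last coordinate of the first set becomes $\|\bar{\mathbf v}\|$. Among subsets of the cone with volume $r$, this mean is smallest for the cone truncated at the level $H$ with $r=\omega_dH^{d+1}/(d+1)$. There it equals $(d+1)H/(d+2)$. Consequently

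$$2r\le\frac{2e\,\omega_d}{d+1}(\tau/\sqrt2)^{d+1}=\kappa\alpha(\tau/\sqrt2)^{d+1}.$$

Since $x$ was arbitrary, (13) follows. ■

**Theorem 2** *Let $n\ge1$ and $f\in\mathcal F$. Let $B_j$ be the bracket after $j$ further evaluations of $f$.*

*(a) Let $d\ge2$ and $0<\gamma\le1$, and put*

$$K=2\,\frac{d+1}{d-1}\,(1+\ln\kappa).$$

*If $|B_j|-|B_{j+1}|\ge\gamma\,\Gamma(B_j)$ at each step, then $|B_m|\le C_n\le W_n$ for every $m>Kn/\gamma$.*

*(b) Let $d=1$, and let $Z$ be finite and contain both endpoints. Then the procedure of [17] gives $|B_m|\le C_n\le W_n$ for every $m\ge16n$.*

**Proof.** (a) Suppose that $|B_m|>C_n$. The heights $\tau_j=\tau(B_j)$ are nonincreasing, and $\tau_m>0$. For $j\le m$ put

$$G=\alpha\tau_m^{d+1},\qquad\xi_j=\frac{|B_j|-|B_m|}{2nG}.$$

Lemma 4, applied to $B_j$, gives $\Gamma(B_j)\ge G\xi_j$. This is the usual greedy inequality, and by itself it would lose a logarithm.

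For a second inequality, consider the bracket

$$B'=(1-\vartheta)B_m+\vartheta B_j,\qquad\vartheta=\tau_m^2/\tau_j^2 .$$

By (12) and concavity of the square root,

$$\tau(B')^2\le(1-\vartheta)\tau_m^2+\vartheta\tau_j^2\le2\tau_m^2 .$$

So $\Gamma(B')\le\kappa G$ by (13). Lemma 4, applied to $B'$, gives

$$|B_m|>C_n\ge|B_m|+2nG\vartheta\xi_j-2n\kappa G .$$

Hence $\tau_j^2/\tau_m^2\ge\xi_j/\kappa$. We also have $\Gamma(B_j)\ge G(\tau_j/\tau_m)^{d+1}$ by (13). Altogether,

$$\Gamma(B_j)\ge G\,\varphi(\xi_j),\qquad\varphi(\xi)=\max\big\{1,\ \xi,\ (\xi/\kappa)^{(d+1)/2}\big\}.$$

Therefore $\xi_j-\xi_{j+1}\ge\gamma\varphi(\xi_j)/(2n)$ for $j<m$. Since $\varphi$ is nondecreasing,

$$\frac{\gamma m}{2n}\le\sum_{j<m}\int_{\xi_{j+1}}^{\xi_j}\frac{d\xi}{\varphi(\xi)}\le\int_0^\infty\frac{d\xi}{\varphi(\xi)}=1+\frac{d+1}{d-1}\ln\kappa+\frac2{d-1}=\frac K2 .$$

Thus $m\le Kn/\gamma$, which proves (a).

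(b) Let $t=\tau(B_m)$, which we may assume is positive. Measure heights in units of $t$. Every parallelogram that was split had height $x\ge1$. Its two parts satisfy $x_1+x_2\le x$, by the reversed triangle inequality. They also satisfy $x_1^2+x_2^2\le x^2/2$, since a midpoint evaluation removes at least half the area [17].

By induction, a split parallelogram of height $x$ receives at most $3x-1$ evaluations in all. This is immediate if neither part or both parts are split. If only the first part is split, it follows from $x-x_1\ge(\sqrt2-1)x_1>1/3$.

Consider an initial parallelogram of height $x$ that receives $k$ evaluations. Let $y$ be the sum of the squared heights of its final parts. We claim that, for every $j\ge0$,

$$\frac{x^2}{j+1}+4j\ge y+\frac k4. \tag{14}$$

The left side is at least $x^2$ if $x\le2$, and at least $4x-4$ if $x\ge2$. If $k=0$, then $y=x^2\le1$. If $k\ge1$, then $x\ge1$, $y\le\min\{x^2/2,x\}$ and $k\le3x-1$. In each case (14) follows.

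For the piecewise linear interpolant of the data, any $j$ evaluations in this interval produce parts whose heights add up to $x$. Their squared heights therefore add up to at least $x^2/(j+1)$. Summing (14) over the initial parallelograms gives

$$2C_n/t^2+4n\ge2|B_m|/t^2+m/4,$$

which proves (b). ■

**Corollary 1** *Let $d\ge2$ and $n\ge1$. For all data and every $f\in\mathcal F$, the one-step rule has bracket volume at most $W_n$ after more than $Kn$ evaluations. The same holds for the midpoint rule after more than $\kappa Kn$ evaluations. If $\Omega$ is a cube or a ball, then $K\le8d+51$.*

**Proof.** Take $\gamma=1$ for the one-step rule. By Lemma 5 we may take $\gamma=1/\kappa$ for the midpoint rule. A ball has $\kappa=8e\cdot16^d$. A cube has $\kappa\le8e\cdot34^d$, because $\omega_dd^{d/2}\le(2\pi e)^{d/2}$. In both cases $1+\ln\kappa\le4.08+3.53d$, which gives the bound on $K$. ■

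The last theorem removes the sequential choice altogether. Its packing step is modeled on the use of Macbeath regions in convex geometry [6].

**Theorem 3** *Let $d\ge1$, $n\ge1$ and $\eta>0$. For all data as in Section 2,*

$$P_m\le(1+\eta)\,C_n\le(1+\eta)\,W_n\qquad\text{whenever }m\ge3^{d+1}\kappa\,(1+1/\eta)\,n .$$

**Proof.** Fix $\varepsilon>C_n$, and define $t>0$ by $n\kappa\alpha t^{d+1}=\eta\varepsilon$. Brackets of height at most $t$ exist, for example $(f,f)$. By compactness one of them, $B=(l,u)$, has the largest volume. Lemmas 4 and 5 give

$$|B|\le C_n+n\kappa\alpha t^{d+1}\le(1+\eta)\varepsilon .$$

Call a pair $(x,x')$ *tight* if it gives equality on the right of (12). For a tight pair write

$$(x,l(x))=\mathbf c-\mathbf v,\qquad(x',u(x'))=\mathbf c+\mathbf v,\qquad\|\mathbf v\|=t/2 .$$

Its *core* is the double cone $[\mathbf c-\mathbf v/6,\ \mathbf c+\mathbf v/6]$. The core lies in $B$, and by Lemma 5 its volume is at least $\alpha(t/3)^{d+1}$.

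Choose a maximal family of tight pairs with disjoint cores. Let $S$ be the set of $x$-coordinates of their centers $\mathbf c$. Then

$$\#S\le\frac{3^{d+1}(1+\eta)\varepsilon}{\alpha t^{d+1}}=3^{d+1}\kappa(1+1/\eta)n .$$

Take any tight pair $(x,x')$, with vectors $\mathbf c,\mathbf v$. Its core meets the core of a chosen pair, with vectors $\mathbf c',\mathbf v'$. Hence $\pm(\mathbf c'-\mathbf c)\preceq(\mathbf v+\mathbf v')/6$, and so

$$(\mathbf c'+\mathbf v')-(\mathbf c-\mathbf v)\succeq\tfrac56(\mathbf v+\mathbf v').$$

The two points on the left lie in $B$. Therefore $\|\mathbf v+\mathbf v'\|\le6t/5$, that is, $\langle\mathbf v,\mathbf v'\rangle\le0.47\,t^2$. It follows that

$$\langle4\mathbf v-\mathbf v',4\mathbf v-\mathbf v'\rangle\ge(4.25-3.76)\,t^2>0,\qquad\langle4\mathbf v-\mathbf v',\mathbf v\rangle>0 .$$

Thus $\mathbf v'\preceq4\mathbf v$, and $\pm(\mathbf c'-\mathbf c)\preceq\frac56\mathbf v$. Both $\mathbf c'-(\mathbf c-\mathbf v)$ and $(\mathbf c+\mathbf v)-\mathbf c'$ are then $\succeq\mathbf v/6$, so they lie in the interior of the cone. The point $s\in S$ below $\mathbf c'$ consequently satisfies

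$$|x-s|+|s-x'|<u(x')-l(x)=\sqrt{t^2+|x-x'|^2}. \tag{15}$$

Now let $f\in\mathcal F$ and $(l',u')=B(S,f)$. By (1), $u'(x')-l'(x)\le|x'-s|+|s-x|$. So by (15), $B(S,f)$ satisfies the inequality in (12) strictly at every tight pair. By continuity it does so on an open neighborhood of the set of tight pairs. On the compact complement of that neighborhood, $B$ satisfies the inequality with a uniform positive margin.

Hence $(1-\vartheta)B+\vartheta B(S,f)$ has height at most $t$ for small $\vartheta>0$. Since $B$ has the largest volume among such brackets,

$$V(S,f)\le|B|\le(1+\eta)\varepsilon .$$

The set $S$ does not depend on $f$, so $P_m\le(1+\eta)\varepsilon$. Let $\varepsilon\downarrow C_n$. ■

## 5 Conclusions

For Euclidean Lipschitz functions on a convex body, the data enter the leading term of the optimal worst case volume through one number, the Minkowski area of the maximal surface through them. The area element of that surface is the optimal density for a batch of evaluations, and no sequential strategy has a better asymptotic guarantee. For finite budgets, the one-step criterion of [17] matches the guarantee of the best multi-step strategy, at a cost factor that does not depend on the data or the accuracy.

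Several questions remain. Theorem 1 gives no rate of convergence, and, as in the problem without data, it expresses the constant through $q_d$. We do not know whether the factor $K$ for cubes can be bounded independently of $d$. The factor in Theorem 3 is exponential in $d$, and we do not know whether its loss $1+\eta$ can be removed.
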